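# Free Convex Splitting and the Exact Worst-Case Fidelity of Quantum State Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case fidelity of quantum state splitting, with $n$ classical messages and unlimited shared entanglement, over all finite-dimensional states whose collision mutual information is at most $\log\lambda$. For every $n$, it is the convex envelope in $\lambda$ of the square-root moment of a normalized free binomial law. The moment itself is the answer when the max mutual information is constrained instead, and also for channel simulation with feedback under a sandwiched Rényi constraint of any order $\alpha\geq2$. Achievability comes from a convex split in which the $n$ registers are asymptotically free, and the converse covers all protocols. As a consequence, we find the optimal correction in the universal bound on the state splitting cost, at every purified-distance error, in the limit of large collision mutual information.

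---

**Introduction:** Single-shot coding theorems describe a task by one entropic quantity, at the price of a correction term. For quantum state splitting, the first such theorems used the max mutual information [1,2]. Gour [3] showed that the convex split lemma behind [2] becomes an identity for the collision relative entropy. His identity implies that a state of collision mutual information $\log\lambda$ can be split, using $n$ classical messages, with fidelity

$$F\geq\Big(1+\frac{\lambda-1}{n}\Big)^{-1/2}.\tag{1}$$

The identity is exact, but the operational statement (1) is still an inequality. It concerns one protocol, and it estimates a fidelity by a second moment. This suggests a question: *what fidelity does a given collision mutual information guarantee, exactly?*

Much recent work sharpens the analysis of the same convex-split state. Cheng and Gao [4] and Wilde [5] bound its trace-distance error from both sides by hypothesis testing quantities. Closest to our question, Shteyner, Gangwar and Gour [6] find its largest possible sandwiched Rényi divergence of order $1<\alpha\leq2$, and prove (1) with the measured collision divergence. For the operational task, Li and Yao [7] found the error exponent below a critical rate. Optimal universal bounds between divergences were obtained in [8]. To our knowledge, no converse matching a collision-information guarantee at a fixed number of messages was known.

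We answer the question by means of two results:

1. A *free convex split lemma*, in which the tensor product of $n$ registers is replaced by a finite-dimensional approximation of their free product.
2. A *matching converse* for every entanglement-assisted protocol, every $n$ and every $\lambda$.

The statements are collected in the main text, and the appendices contain the proofs.

**Notations:** All physical systems are finite dimensional, and $\log$ is to base two. For positive operators we write $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. The purified distance between states is $\sqrt{1-F^2}$. The largest convex function below $f$ is denoted $\breve f$.

**Divergences and the Free Binomial Law:** Let $D_\alpha$ be the sandwiched Rényi relative entropy. In particular, $D_2=\log Q_2$ with $Q_2(\rho\|\sigma)=\mathrm{Tr}[\rho\sigma^{-1/2}\rho\sigma^{-1/2}]$, and $D_\infty(\rho\|\sigma)=\log\min\{t:\rho\leq t\sigma\}$. Set

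$$I_\alpha(R:B)_\rho=\min_{\sigma}D_\alpha(\rho^{RB}\|\rho^R\otimes\sigma^B),\qquad I_{\max}=I_\infty .$$

For $\lambda\geq1$, let $\beta_{n,\lambda}$ be the law of $\lambda(P_1+\dots+P_n)$, where the $P_x$ are free projections of trace $1/\lambda$. Our results are expressed through

$$\Phi_n(\lambda):=\int\sqrt{s/n}\;d\beta_{n,\lambda}(s).$$

Explicitly, with $s_\pm=(\sqrt{n-1}\pm\sqrt{\lambda-1})^2$,

$$\Phi_n(\lambda)=\sqrt\lambda\Big(1-n+\frac n\lambda\Big)_++\frac{\sqrt n}{2\pi}\int_{s_-}^{s_+}\frac{\sqrt{(s_+-s)(s-s_-)}}{\sqrt s\,(n\lambda-s)}\,ds.\tag{2}$$

The variable $s/n$ has mean $1$ and second moment $1+(\lambda-1)/n$. By Hölder's inequality, $\Phi_n$ dominates the right-hand side of (1). Since that right-hand side is convex in $\lambda$, so does $\breve\Phi_n$.

**Free Convex Split Lemma:** In the usual convex split, the receiver holds $n$ commuting copies of a register. He only ever reads one of them, so the copies need not commute. For free copies, the role of the collision identity is played by an identity for logarithmic determinants.

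Let $(\mathcal M,\mathrm{tr})$ be a von Neumann algebra with a faithful normal tracial state, and let $\mathbb M_k$ denote the $k\times k$ matrices. On $\mathbb M_k\otimes\mathcal M$, put $E=\mathrm{id}\otimes\mathrm{tr}$ and $\overline{\mathrm{Tr}}=\mathrm{Tr}\circ E$.

> **Lemma 1.** Let $Y_1,\dots,Y_n\geq0$ be identically distributed and free over $\mathbb M_k$. For $z>0$, define $v=\big(E[(z+\sum_xY_x)^{-1}]\big)^{-1}$ and $w=\frac1n\big(z+(n-1)v\big)$. Then $E[(w+Y_1)^{-1}]=v^{-1}$, and
> $$\overline{\mathrm{Tr}}\ln\Big(z+\sum_xY_x\Big)=n\,\overline{\mathrm{Tr}}\ln(w+Y_1)-(n-1)\ln\det v.\tag{3}$$

This is a short consequence of Voiculescu's theory [9], and related formulas appear in [10,11]. The main work is to extract a sharp fidelity bound from it when the reference system is quantum.

> **Lemma 2 (Free convex split).** Let $\rho^{RB}$ and $\sigma^B$ be states with $Q_2(\rho^{RB}\|\rho^R\otimes\sigma^B)\leq\lambda$. For every $n\in\mathbb N$ and $\epsilon>0$, there are states $\theta^C$, $\omega^{BC}$ and unitaries $U_1,\dots,U_n$ on $BC$ such that
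> $$F\Big(\frac1n\sum_xU_x(\rho^{RB}\otimes\theta)U_x^*,\ \rho^R\otimes\omega\Big)\geq\breve\Phi_n(\lambda)-\epsilon .$$
> If $\rho^{RB}\leq\lambda\,\rho^R\otimes\sigma^B$, then $\breve\Phi_n$ can be replaced by $\Phi_n$.

**Application - Quantum State Splitting:** Alice holds the systems $AA'$ of a known pure state $\rho^{RAA'}$ and wants to move $A'$ to Bob, where it is called $B$. They may share any finite-dimensional entangled state, and she sends him one of $n$ classical messages. Let $F_n(\rho)$ be the supremum, over all such protocols, of the fidelity of the output with $\rho^{RAB}$. By teleportation and superdense coding, $n=m^2$ messages are equivalent to $\log m$ qubits.

> **Theorem 1.** For every $n\in\mathbb N$ and $\lambda\geq1$,
> $$\inf\{F_n(\rho):I_2(R:B)_\rho\leq\log\lambda\}=\breve\Phi_n(\lambda),$$
> $$\inf\{F_n(\rho):I_{\max}(R:B)_\rho\leq\log\lambda\}=\Phi_n(\lambda),$$
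> where the infima run over pure states of all finite dimensions.

*Remark.* Take one bit of communication and $I_{\max}\leq1$. The bound (1) guarantees fidelity $0.816$, while the exact worst case is

$$\Phi_2(2)=\frac{2\sqrt2}\pi\approx0.900.$$

The value is approached when $R$ labels a random half of a basis and $B$ is uniform on that half. For these states, the usual convex-split state with maximally mixed $\sigma$ has fidelity exactly $\frac12+\frac{\sqrt2}4\approx0.854$ with its product target. The improvement therefore comes from the new construction as well as from a finer estimate.

**Universal Bounds:** Let $\mathrm{Cost}^\varepsilon_P(\rho)$ be the least $\log m$ such that $\log m$ qubits suffice for state splitting within purified distance $\varepsilon$. Put $\Phi(0)=1$ and

$$\Phi(u)=\frac1{2\pi u}\int_{(1-\sqrt u)^2}^{(1+\sqrt u)^2}\sqrt{\frac{4u-(x-1-u)^2}{x}}\;dx\qquad(u>0).$$

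This is the square-root moment of the Marchenko–Pastur law with mean $1$ and variance $u$. For $\varepsilon\in(0,1)$, let $u_\varepsilon$ be the unique solution of $\breve\Phi(u)=\sqrt{1-\varepsilon^2}$.

> **Theorem 2.** For every $\varepsilon\in(0,1)$ and every $\rho$,
> $$\mathrm{Cost}_P^\varepsilon(\rho)\leq\log\Big(1+\sqrt{2^{I_2(R:B)_\rho}/u_\varepsilon}\Big).$$
> The constant $u_\varepsilon$ cannot be increased, since
> $$\lim_{\lambda\to\infty}\Big[\sup_{I_2(R:B)_\rho\leq\log\lambda}\mathrm{Cost}_P^\varepsilon(\rho)-\frac12\log\lambda\Big]=\frac12\log\frac1{u_\varepsilon}.$$

*Remark.* The envelope is needed: $\Phi'(0)=-1/8$ while $\Phi(1)=8/(3\pi)<7/8$, so $\Phi$ is not convex. Let $\kappa=\max_{u>0}(1-\Phi(u))/u$, with maximizer $u_*$. Then $\breve\Phi(u)=1-\kappa u$ on $[0,u_*]$. Numerically, $\kappa\approx0.1734$ and $u_*\approx1.64$. For small $\varepsilon$, the optimal correction is therefore

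$$\log\frac1\varepsilon+\frac12\log(2\kappa)+O(\varepsilon^2),\qquad\frac12\log(2\kappa)\approx-0.76,$$

compared with $\log(1/\varepsilon)$ in the unsmoothed form of [3, Theorem 1].

**Application - Channel Simulation with Feedback:** A feedback simulation of a channel $\mathcal N$ reproduces its Stinespring isometry, with the environment left on Alice's side. The proofs of the reverse Shannon theorem in [1,3] produce simulations of this kind. Let $F_n(\mathcal N)$ be the supremum, over entanglement-assisted protocols with $n$ messages, of the least fidelity over pure inputs $\phi$ that include a reference $R$. Set

$$I_\alpha(\mathcal N)=\min_\sigma\max_\phi D_\alpha\big(\mathcal N(\phi)\|\phi^R\otimes\sigma\big).$$

> **Theorem 3.** For every $n\in\mathbb N$, $\lambda\geq1$ and $\alpha\in[2,\infty]$,
> $$\inf\{F_n(\mathcal N):I_\alpha(\mathcal N)\leq\log\lambda\}=\Phi_n(\lambda),$$
> where the infimum runs over channels of all finite dimensions.

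For this task, a bound on the collision mutual information guarantees exactly as much as the same bound on the max mutual information.

**Conclusions:** The collision identity for convex splitting has an operational counterpart that is also an equality, governed by free independence. Our results concern the worst case over dimensions, and they place no bound on the entanglement used. The achievability statements carry over to the trace distance, but optimality is proved only for fidelity and purified distance. We do not know whether Lemma 2 holds with the measured collision divergence of [6]. That divergence can be smaller than $D_2$, so we do not claim to improve the bound of [6] for every individual state.

---

# Appendix

## A. Preliminaries

*Known results:* Besides Uhlmann's theorem and the minimax theorem, we use the following.

**(K1)** [9] Each self-adjoint $Z\in\mathbb M_k\otimes\mathcal M$ has an $R$-transform $R_Z$, analytic near $0\in\mathbb M_k$. For invertible $b,g\in\mathbb M_k$ with $\|b^{-1}\|$ and $\|g\|$ small, $E[(b-Z)^{-1}]=g$ holds exactly when $b=g^{-1}+R_Z(g)$. The $R$-transform is additive for variables that are free over $\mathbb M_k$.

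**(K2)** [9] For independent Haar unitaries $u_1,\dots,u_n$ on $\mathbb C^D\otimes\mathbb C^N$, the algebras $u_x(\mathbb M_D\otimes I)u_x^*$ are almost surely asymptotically free as $N\to\infty$. If algebras $\mathcal M_x$ are free, then the algebras $\mathbb M_k\otimes\mathcal M_x$ are free over $\mathbb M_k$.

**(K3)** For Hermitian matrices $K,L$, there is a positive measure $\mathfrak m$ on $\mathbb R^2$ such that

$$\mathrm{Tr}\,(sK+tL)_+^{1/2}=\int(sx+ty)_+^{1/2}\,d\mathfrak m(x,y)\qquad\text{for all }s,t\in\mathbb R.$$

This is [12, Theorem 1.4] for $f(t)=t_+^{1/2}$, with the measure multiplied by $3/4$. That theorem was applied to relative entropies in [13].

**(K4)** [14] For Hermitian $X$, the map $\gamma\mapsto\mathrm{Tr}[\sqrt\gamma X\sqrt\gamma X]$ is concave on positive matrices.

**(K5)** [15] If $G(z)=\int(z+s)^{-1}d\beta(s)$ for a probability measure $\beta$ on $[0,\infty)$, then $1/G(z)=z+c+\int\frac z{z+u}\,dm(u)$ for some $c\geq0$ and some positive measure $m$ on $(0,\infty)$.

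We also use, for $s\geq0$,

$$\sqrt s=\int_0^\infty\ln\Big(1+\frac sz\Big)\frac{dz}{2\pi\sqrt z}=\int_0^\infty\frac s{z+s}\,\frac{dz}{\pi\sqrt z}.\tag{4}$$

### Proof of Lemma 1

For large $z$, (K1) gives $z=v+nR_{-Y_1}(v^{-1})$. Hence $w=v+R_{-Y_1}(v^{-1})$, which means $E[(w+Y_1)^{-1}]=v^{-1}$. Both $v$ and $w$ are real analytic in $z>0$ and bounded below by $z$. The identity therefore extends to all $z>0$.

The $z$-derivative of the right-hand side of (3) is now

$$\mathrm{Tr}\big[v^{-1}(nw'-(n-1)v')\big]=\mathrm{Tr}\,v^{-1},$$

which is also the derivative of the left-hand side. Both sides equal $k\ln z+o(1)$ as $z\to\infty$. ∎

*The free binomial law:* Write $\mu=\lambda-1$ and $G(z)=\int(z+s)^{-1}d\beta_{n,\lambda}(s)$. Lemma 1 with $k=1$ and $Y_x=\lambda P_x$ gives

$$G=\frac{w+\mu}{w(w+\lambda)}=\frac1{w+h}=\frac1{z+nh},\qquad h:=\frac w{w+\mu},\qquad w=z+(n-1)h.\tag{5}$$

Solving the quadratic equation for $w$ yields

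$$G(z)=\frac{(2-n)z-n(n-\lambda)+n\sqrt{(z+s_-)(z+s_+)}}{2z(z+n\lambda)},$$

and Stieltjes inversion gives (2).

Put $z=n\zeta$ and $\lambda=nu$. Then (4) and (5) become

$$\Phi_n(nu)=\int_0^\infty\frac h{\zeta+h}\,\frac{d\zeta}{\pi\sqrt\zeta},\qquad(1-h)\Big(1+\frac\zeta h\Big)+\frac hn=u,\qquad 0<h\leq1 .$$

The left-hand side of the equation for $h$ is strictly decreasing in $h$ and in $n$. Thus $h$ is continuous in $u$, and it decreases with $n$ to the solution of $(1-h)(\zeta+h)=uh$. This is the Marchenko–Pastur equation for the transform $1/(\zeta+h)$. By dominated convergence, $\Phi_n$ is continuous and

$$\Phi_n(nu)\downarrow\Phi(u)\qquad\text{as }n\to\infty,\ n\geq1/u.\tag{6}$$

The function $\breve\Phi_n$ is convex on $[1,\infty)$ and lies between the right-hand side of (1) and $1$. It is therefore continuous and nonincreasing.

## B. Free Convex Split Lemma: Proofs

### A trace inequality

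Equip $\mathbb M_D$ with its normalized trace. Let $X\in\mathbb M_k\otimes\mathbb M_D$ satisfy $X\geq0$ and $E[X]=I$. Let $X_1,\dots,X_n$ be its copies in $\mathbb M_k\otimes(\mathbb M_D*\dots*\mathbb M_D)$, and put $\bar X=\frac1n\sum_xX_x$.

Define $\eta(c)=E[XcX]$ for $c\in\mathbb M_k$. Call a Hermitian $\Lambda\in\mathbb M_k$ *admissible* if

$$\mathrm{Tr}[c\,\eta(c)]\leq\mathrm{Tr}[\Lambda c^2]\qquad\text{for all }c\geq0 .$$

Since $\eta(c)-c=E[(X-I)c(X-I)]\geq0$ for $c\ge0$, every admissible $\Lambda$ satisfies $\Lambda\geq I$.

**Lemma 3.** *Let $\Lambda$ be admissible and let $\gamma\in\mathbb M_k$ be positive definite. There is a positive measure $\nu$ on $[1,\|\Lambda\|]$, with mass $\mathrm{Tr}\,\gamma$ and first moment $\mathrm{Tr}[\gamma\Lambda]$, such that*

$$\overline{\mathrm{Tr}}\sqrt{\gamma\bar X\gamma}\geq\int\Phi_n\,d\nu .$$

*In particular, if $\Lambda=\lambda I$, the right-hand side is $\Phi_n(\lambda)\,\mathrm{Tr}\,\gamma$.*

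*Proof.* Set

$$Y=\gamma X\gamma,\quad Y_x=\gamma X_x\gamma,\quad K=\gamma^2,\quad L=\gamma\Lambda\gamma,\quad\Delta=L-K\geq0 .$$

We will bound (3) by an expression involving only linear combinations of $K$ and $L$, and then apply (K3).

*Step 1: one copy.* Let $w\in\mathbb M_k$ be positive definite, let $s\geq0$, and put $b=(w+sL)^{-1}$. Admissibility with $c=\gamma b\gamma$ reads $\overline{\mathrm{Tr}}[YbYb]\leq\mathrm{Tr}[KbLb]$. Since $(w+sY)^{-1}\geq2b-b(w+sY)b$ and $E[Y]=K$,

$$\overline{\mathrm{Tr}}\big[Y(w+sY)^{-1}\big]\geq2\,\mathrm{Tr}[Kb]-\mathrm{Tr}[Kb(w+sL)b]=\mathrm{Tr}[Kb].$$

Integrating over $s\in[0,1]$ and using $K=L-\Delta$ gives

$$\overline{\mathrm{Tr}}\ln(w+Y)\geq\ln\det(w+L)-\int_0^1\mathrm{Tr}\big[\Delta(w+sL)^{-1}\big]ds.\tag{7}$$

*Step 2: a one-sided distance.* Let $\ln_+=\max\{\ln,0\}$, and let $\mathsf N$ count the positive eigenvalues of a Hermitian matrix. For $Z,Z'>0$, define

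$$\delta(Z\|Z'):=\mathrm{Tr}\ln_+\big(Z'^{-1/2}ZZ'^{-1/2}\big)=\int_1^\infty\mathsf N(Z-yZ')\,\frac{dy}y.\tag{8}$$

By Cauchy interlacing, $\delta(Z\|Z')$ is the maximum of $\ln\det(W^*ZW)-\ln\det(W^*Z'W)$ over matrices $W$ of full column rank, where the empty matrix gives $0$. Hence $\delta$ satisfies the triangle inequality.

By (8) and the substitution $s=1-1/y$,

$$\begin{aligned}\int_0^\infty\delta\big(L+\Delta/a\,\|\,w+L\big)\,da&=\int_1^\infty\!\!\int_0^\infty\mathsf N\big(\Delta-a(yw+(y-1)L)\big)\,da\,\frac{dy}y\\&=\int_1^\infty\mathrm{Tr}\big[\Delta(yw+(y-1)L)^{-1}\big]\frac{dy}y\\&=\int_0^1\mathrm{Tr}\big[\Delta(w+sL)^{-1}\big]ds .\end{aligned}\tag{9}$$

*Step 3: eliminating $w$ and $v$.* For $a>0$, put

$$t_a=\frac{1+a}{1+na},\qquad T_a=\frac{L+\Delta/a}{t_a}.$$

We claim that for every $z>0$,

$$\overline{\mathrm{Tr}}\ln\Big(z+\sum_xY_x\Big)\geq\ln\det(z+nL)-n\int_0^\infty\delta(T_a\|z+nL)\,da.\tag{10}$$

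For $n=1$, this is (7) and (9) with $w=z$. For $n\geq2$, take $v,w$ from Lemma 1 and write $e=z+nL$ and $e_1=w+L$. Then

$$ne_1=e+(n-1)v,$$

so the eigenvalues of $e_1^{-1/2}ee_1^{-1/2}$ lie in $(0,n)$. For $x\in(0,n)$,

$$n\int_0^\infty\ln_+(t_ax)\,da\leq-\ln x-(n-1)\ln\frac{n-x}{n-1}.$$

Indeed, for $x\leq1$ the left side vanishes, and the right side is nonnegative by concavity of $\ln$. For $x\geq1$ the integrand is positive exactly when $a<\frac{x-1}{n-x}$. Both sides then vanish at $x=1$ and have derivative $\frac{n(x-1)}{x(n-x)}$.

Summing over the eigenvalues gives

$$n\int_0^\infty\delta(t_ae\|e_1)\,da\leq n\ln\det e_1-\ln\det e-(n-1)\ln\det v.\tag{11}$$

On the other hand, (3), (7) and (9) give

$$\overline{\mathrm{Tr}}\ln\Big(z+\sum_xY_x\Big)\geq n\ln\det e_1-(n-1)\ln\det v-n\int_0^\infty\delta(t_aT_a\|e_1)\,da .$$

The triangle inequality gives $\delta(t_aT_a\|e_1)\leq\delta(T_a\|e)+\delta(t_ae\|e_1)$. Together with (11), this proves (10).

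*Step 4: the scalar case is an equality.* Take $k=1$, $K=1$, $L=\lambda$ and $Y_x=\lambda P_x$. For $\lambda=1$, both sides of (10) equal $\ln(z+n)$. For $\lambda>1$, the function

$$a(T_a-n\lambda-z)=\mu-\frac{(n-1)a}{1+a}-za$$

is strictly decreasing in $a$. By (5), it vanishes at $a_0=\mu/w$. The $z$-derivative of the right-hand side of (10) is therefore

$$\frac{1+na_0}{z+n\lambda}=\frac{1+na_0}{T_{a_0}}=\frac{1+a_0}{\lambda+w}=G(z).$$

The integral in (10) is at most $\int_0^\infty\ln_+\frac\mu{az}\,da=\mu/z$. Thus the two sides of (10) have the same derivative and agree as $z\to\infty$, so they are equal.

*Step 5: reduction to the scalar case.* Subtract $k\ln z$ from (10) and integrate against $dz/(2\pi\sqrt z)$. By (4), (8) and Tonelli's theorem,

$$\sqrt n\;\overline{\mathrm{Tr}}\sqrt{\gamma\bar X\gamma}\geq\mathrm{Tr}\sqrt{nL}-\frac n\pi\int_0^\infty\!\!\int_1^\infty\mathrm{Tr}\Big(\frac{T_a}y-nL\Big)_+^{1/2}\frac{dy}y\,da.\tag{12}$$

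By Step 4, the right-hand side equals $\sqrt n\,\Phi_n(\lambda)$ when $(K,L)$ is the scalar pair $(1,\lambda)$.

Let $\mathfrak m$ be the measure in (K3). The positive parts of $-K$, $K-L$ and $L-\|\Lambda\|K$ vanish, so $\mathfrak m$ is concentrated on $\{0\leq x\leq y\leq\|\Lambda\|x\}$. Let $\nu$ be the image of $\sqrt x\,d\mathfrak m$ under $(x,y)\mapsto y/x$. Then

$$\mathrm{Tr}\,(sK+tL)_+^{1/2}=\int(s+t\lambda)_+^{1/2}\,d\nu(\lambda)\qquad(s,t\in\mathbb R).$$

Evaluating at $(s,t)=(1,0)$ shows that $\nu$ has mass $\mathrm{Tr}\,\gamma$. Differentiating in $t$ at that point shows that its first moment is $\mathrm{Tr}[K^{-1/2}L]=\mathrm{Tr}[\gamma\Lambda]$.

Every trace on the right of (12) has the form $\mathrm{Tr}(sK+tL)_+^{1/2}$. By Tonelli's theorem and the scalar case, that side equals $\sqrt n\int\Phi_n\,d\nu$. ∎

### Flattening

Lemma 3 corresponds to a maximally mixed $\sigma$. We reduce to this case with a variant of the flattening technique of Anshu and Jain [16].

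**Lemma 4.** *Let $\sigma^B>0$ be a state with rational eigenvalues $\sigma_b=k_b/D$, and let $\epsilon>0$. There are a state $\theta_0^{C_0}>0$, an operator $\xi^J>0$ with $1-\epsilon\leq\mathrm{Tr}\,\xi\leq1$, and an isometry $V:J\otimes\mathbb C^D\to BC_0$ such that*

$$(\sigma\otimes\theta_0)V=V(\xi\otimes I/D),\qquad E\big[V^*(Z^B\otimes I)V\big]=\mathrm{Tr}[\sigma Z]\,I^J\quad\text{for all }Z.\tag{13}$$

*Here $E$ is the normalized partial trace over $\mathbb C^D$.*

*Proof.* Let $d=|B|$, and choose an integer $\ell\geq2$ with $(1-1/\ell)^d\geq1-\epsilon$. For $f\in\{1,\dots,\ell\}^d$, put $m_f=m_0\prod_b\sigma_b^{-f_b}$, with $m_0$ chosen so that all $m_f/D$ are positive integers. Take spaces with $|C_f|=m_f$ and $|J_f|=m_f/D$, and define

$$C_0=\bigoplus_{f\in\{1,\dots,\ell\}^d}C_f,\quad\theta_0=\ell^{-d}\bigoplus_f\frac{I^{C_f}}{|C_f|},\qquad J=\bigoplus_{f\in\{2,\dots,\ell\}^d}J_f,\quad\xi=\ell^{-d}\bigoplus_f\frac{I^{J_f}}{|J_f|}.$$

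Write $\mathbb C^D=\bigoplus_b\mathbb C^{k_b}$, and let $1_b$ be the $b$th coordinate vector. Since $m_{f-1_b}=k_b|J_f|$, we can let $V$ map $J_f\otimes\mathbb C^{k_b}$ unitarily onto $|b\rangle\otimes C_{f-1_b}$. These images are mutually orthogonal.

On such an image, $\sigma\otimes\theta_0$ equals $\ell^{-d}/m_f$, which proves the first identity. The partial trace sees only the diagonal blocks $J\otimes\mathbb C^{k_b}$, where $V^*(Z\otimes I)V$ equals $\langle b|Z|b\rangle I$. This proves the second. ∎

### Proof of Lemma 2

Restrict $R$ to the support of $\rho^R$. For any $\epsilon'>0$, there is a full-rank state $\sigma'\geq(1-\epsilon')\sigma$ with rational eigenvalues. Using it increases $\lambda$ by at most the factor $1/(1-\epsilon')$. Since $\Phi_n$ and $\breve\Phi_n$ are continuous, we may assume that Lemma 4 applies to $\sigma$. Put

$$X_0=(\rho^R\otimes\sigma)^{-1/2}\rho^{RB}(\rho^R\otimes\sigma)^{-1/2},\qquad X=V^*X_0V,\qquad\gamma=\rho^R\otimes\xi .$$

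Then $X\in\mathbb M_k\otimes\mathbb M_D$ with $k=|RJ|$, and $E[X]=I$ by (13).

*The unitaries.* Let $C=C_0\otimes\mathbb C^N$, $\theta=\theta_0\otimes I/N$ and $\omega=\sigma\otimes\theta$. Fix a sequence of unitaries $u_x$ for which (K2) holds, and set

$$U_x=Vu_xV^*+I-VV^* .$$

By (13), each $U_x$ commutes with $\omega$. Write $\Omega=\rho^R\otimes\omega$ and $X'=\frac1n\sum_xU_xX_0U_x^*$. The mixture in the lemma is then $\tau=\Omega^{1/2}X'\Omega^{1/2}$, and

$$F(\tau,\Omega)=\big\|\sqrt{X'}\,\Omega\big\|_1\geq\big\|\sqrt{X'}\,\Omega V\big\|_1=\frac1{DN}\mathrm{Tr}\sqrt{\gamma\Big(\frac1n\sum_xu_xXu_x^*\Big)\gamma}\;\xrightarrow{N\to\infty}\;\overline{\mathrm{Tr}}\sqrt{\gamma\bar X\gamma}.\tag{14}$$

The limit follows from (K2) and polynomial approximation of the square root, because the operators are uniformly bounded.

*The collision case.* Define $q(\gamma')=\mathrm{Tr}[\sqrt{\gamma'}\,\eta(\sqrt{\gamma'})]$. This function is homogeneous of degree one, concave by (K4), and differentiable at $\gamma>0$. Its gradient $\Lambda$ at $\gamma$ therefore satisfies $q(\gamma')\leq\mathrm{Tr}[\Lambda\gamma']$ for all $\gamma'\geq0$, with equality at $\gamma$. In particular, $\Lambda$ is admissible.

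With $\Omega_0=\rho^R\otimes\sigma\otimes\theta_0$, (13) gives

$$\mathrm{Tr}[\gamma\Lambda]=q(\gamma)=\big\|V^*\Omega_0^{1/4}X_0\Omega_0^{1/4}V\big\|_2^2\leq\big\|\Omega_0^{1/4}X_0\Omega_0^{1/4}\big\|_2^2=Q_2(\rho^{RB}\|\rho^R\otimes\sigma)\leq\lambda .$$

Put $t=\mathrm{Tr}\,\xi$. By Lemma 3 and Jensen's inequality, the limit in (14) is at least $t\,\breve\Phi_n(\lambda/t)$. Now take $t$ close to $1$ and then $N$ large.

*The max case.* Here $X\leq\lambda I$, so $\overline{\mathrm{Tr}}[cXcX]\leq\lambda\,\overline{\mathrm{Tr}}[cXc]=\lambda\,\mathrm{Tr}\,c^2$. Thus $\lambda I$ is admissible, and the limit in (14) is at least $t\,\Phi_n(\lambda)$. ∎

## C. Application: Quantum State Splitting

The converse rests on the following estimate. For unweighted frames, the free binomial law also gives the extremal low-order moments in the erasure Welch bound [17]. Here we must allow arbitrary weights, erasures in blocks, and an arbitrary state $\omega$.

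**Lemma 5.** *Let $\lambda>1$. Let $v_j$ be finitely many unit vectors with $\sum_j|v_j\rangle\langle v_j|=nI$, let $(q_j)$ be a probability vector, and let $\omega$ be a state. Give each index $j$ a label $b(j)$. Let $r_b\in\{0,1\}$ be independent random variables with mean $p=1/\lambda$. Then*

$$\mathbb E\,F\Big(\lambda\sum_jr_{b(j)}q_j|v_j\rangle\langle v_j|,\ \omega\Big)\leq\Phi_n(\lambda).$$

*Proof.* By continuity, assume $\omega>0$ and all $q_j>0$.

*Step 1: a scalar function.* For $s\geq0$, define

$$\mathcal R(s)=\max_{H<1}\big\{H+(1-p)\ln(1-H)+p\ln(1+\lambda s-H)\big\}.$$

The expression in braces is jointly concave, so $\mathcal R$ is concave. The maximizer $H=H(s)$ and the number $\hat H=\lambda s-H$ satisfy

$$\frac{(1-p)H}{1-H}=\frac{p\hat H}{1+\hat H}.\tag{15}$$

They have the same sign and a nonnegative sum, so $H,\hat H\geq0$. Moreover, $\mathcal R(0)=0$ and $\mathcal R'(s)=1/(1+\hat H)$.

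By (5), the maximizer at $s=G(z)$ is $H=Gh$, with $1-H=Gw$ and $1+\hat H=G(w+\lambda)$. Hence $\mathcal R'(G)=h$. Define the nonnegative functions

$$f_1(z)=zG-1-\ln(zG),\qquad f_2(z)=\mathcal R(G)-hG .$$

Then, for all $s\geq0$ and $z>0$,

$$\mathcal R(s)\leq f_2(z)+h(z)s,\tag{16}$$

$$\int\ln\Big(1+\frac sz\Big)d\beta_{n,\lambda}(s)=f_1(z)+nf_2(z)+nG(z)h(z).\tag{17}$$

Inequality (16) is the tangent bound at $G(z)$. In (17), both sides vanish at infinity, and both have derivative $G-1/z$ because $1/G=z+nh$.

*Step 2: removing one random bit.* Let $Z>0$ and $S\geq0$ be matrices, and put $H=H(S)$ and $\hat H=\lambda S-H$. We claim that

$$(1-p)\ln\det Z+p\ln\det(Z+\lambda S)\leq\ln\det(Z+H)+\mathrm{Tr}[\mathcal R(S)-H].\tag{18}$$

The choice of $H$ is that of the coherent potential approximation [18]. To prove (18), consider

$$g(W)=(1-p)\ln\det\big(I-H^{1/2}WH^{1/2}\big)+p\ln\det\big(I+\hat H^{1/2}W\hat H^{1/2}\big).$$

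This function is concave on the convex set $\{W\geq0:H^{1/2}WH^{1/2}<I\}$, which contains $I$ and $(Z+H)^{-1}$. By (15), its gradient vanishes at $I$. Hence $g((Z+H)^{-1})\leq g(I)$, which is (18).

*Step 3: removing all the bits.* Let $\omega=\sum_i\omega_i|i\rangle\langle i|$, and put

$$t_j=nq_j,\qquad c_{ij}=|\langle i|v_j\rangle|^2,\qquad S_b=\sum_{j:\,b(j)=b}t_j\sqrt\omega\,|v_j\rangle\langle v_j|\sqrt\omega .$$

The fidelity in the lemma is $n^{-1/2}\,\mathrm{Tr}\sqrt{\lambda\sum_br_bS_b}$.

For $z>0$, set $a=\omega^{-2}G(z\omega^{-2})$ and $\tilde S_b=a^{1/2}S_ba^{1/2}$. Apply (18) to $za+\lambda\sum_br_b\tilde S_b$, one bit at a time, and then use $\ln\det Z\leq\mathrm{Tr}[Z-I]$. This gives

$$\mathbb E\ln\det\Big(I+\frac\lambda z\sum_br_bS_b\Big)\leq\sum_if_1(z/\omega_i^2)+\sum_b\mathrm{Tr}\,\mathcal R(\tilde S_b).$$

The matrix $\tilde S_b$ has the same nonzero eigenvalues as the Gram matrix of the vectors $\sqrt{t_ja\omega}\,v_j$ with $b(j)=b$. Since $\mathcal R$ is concave and $\mathcal R(0)=0$, passing to the diagonals of these Gram matrices and using (16) gives

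$$\sum_b\mathrm{Tr}\,\mathcal R(\tilde S_b)\leq\sum_j\mathcal R\big(t_j\langle v_j|a\omega|v_j\rangle\big)\leq\sum_jf_2(z/t_j^2)+\sum_{i,j}c_{ij}\frac{t_j}{\omega_i}G(z/\omega_i^2)\,h(z/t_j^2).$$

Now integrate against $dz/(2\pi\sqrt z)$. Let $C_1$ and $C_2$ be the integrals of $f_1$ and $f_2$ against this measure, and define

$$\Gamma(x)=\int_0^\infty G(y)\,h(x^2y)\,\frac{dy}{2\pi\sqrt y}.$$

Using $\sum_i\omega_i=1$ and $\sum_jt_j=n$, we obtain

$$\sqrt n\;\mathbb E\,F\leq C_1+nC_2+\sum_{i,j}c_{ij}t_j\,\Gamma(\omega_i/t_j).\tag{19}$$

By (4) and (17), $C_1+nC_2+n\Gamma(1)=\sqrt n\,\Phi_n(\lambda)$. In particular, these three nonnegative terms are finite.

*Step 4: nonuniform weights do not help.* By (5) and (K5), $h$ is a nonnegative constant plus a positive mixture of the functions $z/(z+u)$. Also, $G$ is a mixture of the functions $1/(z+s)$. The integral

$$\int_0^\infty\frac1{y+s}\,\frac{x^2y}{x^2y+u}\,\frac{dy}{\sqrt y}=\frac{\pi x}{x\sqrt s+\sqrt u}$$

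is concave in $x$, so $\Gamma$ is concave.

We have $\sum_ic_{ij}=1$ and $\sum_jc_{ij}=n$. Hence the weights $c_{ij}t_j/n$ form a probability distribution under which $\omega_i/t_j$ has mean $1$. By Jensen's inequality, the last sum in (19) is at most $n\Gamma(1)$. ∎

### Proof of Theorem 1

*Achievability.* Apply Lemma 2 with an optimal $\sigma$, and proceed as in [2]. The parties share a purification of $\omega$, of which Bob holds $BC$. Let $|\theta\rangle$ purify $\theta$, with the purifying system on Alice's side. The vector

$$|\tau\rangle=\frac1{\sqrt n}\sum_x|x\rangle\otimes U_x\,|\rho\rangle^{RAB}|\theta\rangle\tag{20}$$

purifies the mixture in Lemma 2, while the initial vector purifies $\rho^R\otimes\omega$. By Uhlmann's theorem, an isometry on Alice's side produces $|\tau\rangle$ with the fidelity given by that lemma. She measures $x$ and sends it, and Bob applies $U_x^*$. These operations turn $|\tau\rangle$ into $|\rho\rangle|\theta\rangle$ and cannot decrease the fidelity.

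*The form of a general protocol.* Purify the shared state on Alice's side and dilate her instrument. After she acts, the global vector $\sum_x|x\rangle|\chi_x\rangle$ purifies $\rho^R\otimes\omega$, where $\omega$ is Bob's part of the shared state. Enlarge Bob's space, padding $\omega$ with zeros, so that his $x$th decoder is a unitary $U_x$ onto $BC$ followed by discarding $C$.

The fidelity of the protocol is then the overlap of $\sum_x|x\rangle U_x|\chi_x\rangle$ with $|\rho\rangle\otimes\sum_x|x\rangle|\Theta_x\rangle$, for some unit vector $\sum_x|x\rangle|\Theta_x\rangle$ on the discarded systems. Undo the controlled unitary and trace out Alice's systems. The fidelity is therefore at most

$$F\Big(\sum_xU_x^*(\rho^{RB}\otimes\theta_x)U_x,\ \rho^R\otimes\omega\Big),\tag{21}$$

where $\theta_x$ is the marginal of $\Theta_x$ on $C$ and $\sum_x\mathrm{Tr}\,\theta_x=1$. This is the usual passage to catalytic decoupling; compare [7].

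*Subset states.* Let $|B|=d$ and $\ell=\lceil d/\lambda\rceil$. For $r\subseteq[d]$, put $\Pi_r=\sum_{b\in r}|b\rangle\langle b|$. Consider a purification of

$$\rho^{RB}_{d,\lambda}=\binom d\ell^{-1}\sum_{|r|=\ell}|r\rangle\langle r|^R\otimes\frac{\Pi_r}\ell .$$

Since $\Pi_r/\ell\leq\lambda I/d$, this state has $I_{\max}\leq\log\lambda$.

Diagonalize $\theta_x=\sum_c\theta_{x,c}|c_x\rangle\langle c_x|$. For $j=(x,b,c)$, put

$$v_j=U_x^*|b\rangle|c_x\rangle,\qquad q_j=\theta_{x,c}/d,\qquad b(j)=b .$$

The vectors $v_j$ form $n$ orthonormal bases and $\sum_jq_j=1$, so Lemma 5 applies to them. Define

$$f(r)=F\Big(\sum_{j:\,b(j)\in r}q_j|v_j\rangle\langle v_j|,\ \omega\Big).$$

Because $R$ is classical, (21) equals $\sqrt{d/\ell}\;\mathbb E_{|r|=\ell}f(r)$.

Suppose $\lambda>1$ and fix $1<\lambda'<\lambda$. Let $r'$ contain each element of $[d]$ independently with probability $1/\lambda'$. Then $p_d:=\Pr[|r'|\geq\ell]$ tends to $1$ as $d\to\infty$. Conditioned on this event, a uniform $\ell$-subset of $r'$ is a uniform $\ell$-subset of $[d]$. Since $f$ is nonnegative and increasing, Lemma 5 gives

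$$p_d\,\mathbb E_{|r|=\ell}f(r)\leq\mathbb Ef(r')\leq\Phi_n(\lambda')/\sqrt{\lambda'}.$$

Let $d\to\infty$ and then $\lambda'\uparrow\lambda$. This shows that

$$\sqrt{d/\ell}\;\mathbb E_{|r|=\ell}f(r)\leq\Phi_n(\lambda)+o(1)\qquad(d\to\infty),\tag{22}$$

uniformly in $U_x$, $\theta_x$ and $\omega$. For $\lambda=1$, (22) is trivial. This proves the converse for $I_{\max}$.

*Mixtures.* Let $\lambda=\sum_ip_i\lambda_i$ be a finite convex combination with all $\lambda_i\geq1$. Consider

$$\rho^{RB}=\sum_ip_i|i\rangle\langle i|\otimes\rho_{d,\lambda_i},$$

with the flag $i$ included in $R$. Then

$$Q_2(\rho^{RB}\|\rho^R\otimes I/d)=\sum_i p_i\,\frac d{\lceil d/\lambda_i\rceil}\leq\lambda .$$

The expression (21) is the average over $i$ of the corresponding expressions for $\rho_{d,\lambda_i}$. By (22), $F_n(\rho)\leq\sum_ip_i\Phi_n(\lambda_i)+o(1)$. The infimum of this sum over all convex combinations is $\breve\Phi_n(\lambda)$. ∎

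## D. The Optimal Universal Bound

### Proof of Theorem 2

Hölder's inequality gives $\Phi(u)\geq(1+u)^{-1/2}$. The Marchenko–Pastur law has mass $\min\{1,1/u\}$ away from zero, so Cauchy–Schwarz gives $\Phi(u)\leq\min\{1,u^{-1/2}\}$. Hence the convex function $\breve\Phi$ decreases continuously and strictly from $1$ to $0$, and $u_\varepsilon$ is well defined.

By (6), $\breve\Phi_n(\lambda)\geq\breve\Phi(\lambda/n)$. Let $m$ be the least integer greater than $\sqrt{2^{I_2(R:B)_\rho}/u_\varepsilon}$. Theorem 1 then gives $F_{m^2}(\rho)>\sqrt{1-\varepsilon^2}$, which proves the upper bound.

For the lower bound, fix $u>u_\varepsilon$. There is a convex combination $u=\sum_ip_iu_i$ with $\sum_ip_i\Phi(u_i)<\sqrt{1-\varepsilon^2}$. By continuity, we may take all $u_i>0$. Let $m=\lfloor\sqrt{\lambda/u}\rfloor$. For large $\lambda$, (6) gives

$$\breve\Phi_{m^2}(\lambda)\leq\breve\Phi_{m^2}(m^2u)\leq\sum_ip_i\Phi_{m^2}(m^2u_i)<\sqrt{1-\varepsilon^2}.$$

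By Theorem 1, some state with $I_2\leq\log\lambda$ has cost greater than $\log m=\frac12\log(\lambda/u)+o(1)$. Letting $u\downarrow u_\varepsilon$ finishes the proof. ∎

## E. Application: Channel Simulation with Feedback

### Proof of Theorem 3

Since $I_\alpha$ is nondecreasing in $\alpha$, it suffices to prove the converse for $\alpha=\infty$ and achievability for $\alpha=2$.

*Converse.* Consider the channel that measures an $\ell$-subset $r\subseteq[d]$ and outputs $\Pi_r/\ell$, where $\ell=\lceil d/\lambda\rceil$. It satisfies $I_\infty(\mathcal N)\leq\log\lambda$. On a maximally entangled input, a feedback simulation gives a state splitting protocol for $\rho_{d,\lambda}$, because Alice can first undo the Stinespring isometry locally. The bound (22) therefore applies.

*Achievability.* As in the proof of Lemma 2, we may assume that $\sigma>0$ has rational eigenvalues and that $Q_2(\mathcal N(\phi)\|\phi^R\otimes\sigma)\leq\lambda$ for every $\phi$. It is enough to consider the inputs $|\phi\rangle=\sqrt{\rho^R}\sum_i|ii\rangle$. For these, $X_0=\sigma^{-1/2}J_{\mathcal N}\,\sigma^{-1/2}$, where $J_{\mathcal N}$ is the Choi operator. Thus $X_0$, $X$, $\omega$ and $U_x$ do not depend on the input.

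We first show that $\lambda I$ is admissible for $X$. On Hermitian matrices on $R$, define

$$\eta_0(c)=\mathrm{Tr}_B\big[\sqrt\sigma\,X_0(c\otimes\sqrt\sigma)X_0\big].$$

This map is positive, and it is self-adjoint for the Hilbert–Schmidt inner product. With $c=\sqrt{\rho^R}$, the hypothesis says that $\mathrm{Tr}[c\,\eta_0(c)]\leq\lambda\,\mathrm{Tr}\,c^2$, and by scaling this holds for all $c\geq0$. For Hermitian $c$, positivity gives $|\mathrm{Tr}[c\,\eta_0(c)]|\leq\mathrm{Tr}[|c|\,\eta_0(|c|)]$. Hence $\eta_0$ has norm at most $\lambda$.

By (13), $V\sqrt\xi\,V^*\leq\sqrt{D\,\sigma\otimes\theta_0}$. For $c\geq0$, put $Z=X_0(c\otimes\sqrt\sigma)X_0$. Using (13) again,

$$\eta(c\otimes\sqrt\xi)\leq\sqrt D\,E\big[V^*(Z\otimes\sqrt{\theta_0})V\big]=E\big[V^*Z\sigma^{-1/2}V\big]\sqrt\xi=\eta_0(c)\otimes\sqrt\xi .$$

By induction, $0\leq\eta^j(I\otimes\sqrt\xi)\leq\eta_0^j(I)\otimes\sqrt\xi$ for all $j$. Since $\eta$ is positive and $\xi>0$, this gives $\|\eta^j\|=O(\lambda^j)$. The map $\eta$ is self-adjoint, so its norm is at most $\lambda$, and $\lambda I$ is admissible.

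By Lemma 3, the limit in (14) is at least $\Phi_n(\lambda)\,\mathrm{Tr}\,\xi$ for every full-rank $\rho^R$, and by continuity for every $\rho^R$. The functions of $\rho^R$ that converge in (14) are all $\|X\|^{1/2}$-Lipschitz in trace norm, so the convergence is uniform. Given $\epsilon>0$, we can therefore choose $\xi$ and $N$ such that

$$F(\tau,\Omega)\geq\Phi_n(\lambda)-\epsilon\qquad\text{for all inputs}.$$

It remains to make Alice's operation independent of the input. We use a minimax argument, as in [19]. Let $|\varphi\rangle$ be the shared purification of $\omega$, and let $|\tau_\phi\rangle$ be the vector (20) for the input $\phi$. For a contraction $W$ on Alice's side, the quantity

$$\mathrm{Re}\,\langle\tau_\phi|W|\phi\rangle|\varphi\rangle$$

is real-linear in $W$ and in $\rho^R$. By Uhlmann's theorem, its maximum over $W$ is $F(\tau,\Omega)$. The minimax theorem gives a single $W$ for which it is at least $\Phi_n(\lambda)-\epsilon$ on every input.

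Alice applies the instrument with Kraus operators $W$ and $\sqrt{I-W^*W}$. After the first outcome she continues as in Theorem 1. After the second she sends the message $1$ and outputs a fixed state. The second outcome only adds a positive operator to the output, so the fidelity is at least $\Phi_n(\lambda)-\epsilon$ on every input. ∎
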